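# Learning Quantum Ising Ferromagnets from Logarithmically Many Snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interaction graph of a sparse classical Ising model on $n$ spins can be learned from $O(\log n)$ samples in nearly quadratic time. We prove the same for ferromagnetic transverse-field Ising models, where a sample is a measurement of the ground state in the computational basis. No other basis is measured, no geometry is given, and no spectral gap is assumed. The algorithm also estimates all couplings and fields. It tolerates a temperature and a readout error rate that are small but independent of $n$.

We use the influence maximization method that Bresler, Koehler and Moitra developed for Restricted Boltzmann Machines, with imaginary time supplying the latent variables. Their method needs small Markov blankets, which quantum ground states lack. We show that approximate blankets of bounded size exist at the all-plus configuration, even at criticality. The Hamiltonian can then be read from the Schrödinger equation near that one configuration.

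## 1 Introduction

### 1.1 Background

The transverse-field Ising model on $n$ qubits has Hamiltonian
$$H=-\sum_{i<j}J_{ij}Z_iZ_j-\sum_i h_iZ_i-\sum_i X_i ,\tag{1}$$
where the uniform transverse field sets the unit of energy. It is the model implemented by quantum annealers, and it underlies the quantum Boltzmann machine [1]. The simplest data it provides are *snapshots*, obtained by measuring every qubit in the $Z$ basis.

Without the last term of (1), snapshots are samples from a classical Ising model. For bounded degree and bounded interactions, the graph can then be recovered from $O(\log n)$ samples in time $\tilde O(n^2)$, even with long-range correlations [9, 17, 24]. These algorithms rely on the Markov property, which the transverse field destroys.

Quantum Hamiltonians can also be learned from their Gibbs states [3, 5, 11, 16]; see the survey [2]. Those algorithms measure non-commuting observables, and their bounds deteriorate as the temperature goes to zero. Methods designed for eigenstates [4, 21] also measure off-diagonal observables, and their error depends on the conditioning of a correlation matrix.

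Less is known about snapshots alone. A Hohenberg–Kohn argument shows that the exact snapshot distribution determines the couplings, and neural networks have been trained to recover the couplings [22] or the state [23]. For ferromagnets one can attempt a global fit using Bravyi's approximation of the partition function [8], but this comes with no logarithmic sample bound. The work closest in method is that of Zhao et al. [25], who apply structure learning for Restricted Boltzmann Machines to measured quantum states. They assume that the state is close to a sparse machine, and they learn the machine rather than a Hamiltonian.

This leaves a basic question: *can a quantum Ising model be learned from snapshots of its ground state with the same dependence on $n$ as a classical one?* We know of no earlier guarantee of this kind. We answer the question affirmatively for all ferromagnets of bounded degree and bounded interaction strength.

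### 1.2 Our Results

**Theorem 1.1 (Informal).** *Let $H$ be ferromagnetic, with bounded degree and bounded interactions. From $O(\log n)$ snapshots of the ground state, or of a Gibbs state below a constant temperature, all $J_{ij}$ and $h_i$ can be estimated to any fixed accuracy in time $O(n^2\log n)$. If the nonzero couplings are bounded below, the graph is recovered exactly.*

The formal version is Theorem 6.2. The order $\log n$ is optimal even among learners that make arbitrary quantum measurements (Proposition 6.4).

Our starting point is an idea of Bresler, Koehler and Moitra [10]. By the Griffiths–Hurst–Sherman (GHS) inequality, the influence
$$S\mapsto \mathbf E[\sigma_i\mid \sigma_S=\mathbf 1]$$
is submodular in any ferromagnet with nonnegative fields, however many of its spins are latent. Greedy maximization therefore finds a small Markov blanket when one exists. A snapshot is one time slice of a ferromagnet in space and imaginary time, so submodularity holds here too.

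Two further steps are needed. First, the blanket of a qubit may be the whole system, so we need a substitute.

**Theorem 1.2 (Informal).** *In the ground state, pinning a bounded neighborhood of a qubit to $+1$ has almost the same influence on it as pinning all other qubits. The bound does not depend on $n$ or on the spectral gap.*

This is made precise in Theorem 4.5. The proof uses a reflection argument to show that, next to an all-plus time slice, the effect of a slice at distance $T$ is $O(1/T)$ on every graph.

Second, influence does not identify edges, because non-neighbors can interact almost as strongly as neighbors (Example 5.1). We use the greedy sets instead to estimate ratios of amplitudes near the all-plus configuration, although that configuration may never be observed. The Schrödinger equation expresses each coupling as a sum of $n$ terms built from such ratios. A second use of submodularity shows that boundedly many terms suffice.

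### 1.3 Further Discussion

Our constants are very large. For accuracy $\varepsilon$, the proof needs an inverse temperature doubly exponential in $1/\varepsilon$, and the factor in front of $\log n$ is a tower of five exponentials. The result settles the dependence of the sample complexity on $n$ only.

We do not treat intermediate temperatures, where the Schrödinger equation is unavailable. Nor do we treat frustrated couplings, where submodularity can fail. Whether $O(\log n)$ snapshots suffice in those cases remains open.

## 2 Preliminaries

Let $V=[n]$. The *interaction graph* has an edge $ij$ whenever $J_{ij}\neq0$. For $A\subseteq V$, let $\Lambda_r(A)$ be the set of vertices within distance $r$ of $A$. Write $\mathbf 1$ for the all-plus configuration, and $\mathbf 1^B$ for the configuration that is $-1$ exactly on $B$.

**Definition 2.1.** The class $\mathcal H(d,\lambda)$ consists of the Hamiltonians (1) with $J_{ij}\ge0$, $h_i\ge0$, maximum degree at most $d$, and $h_i+\sum_jJ_{ij}\le\lambda$ for every $i$.

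Unless stated otherwise, $H\in\mathcal H(d,\lambda)$. The letters $C,c$ denote positive constants that depend only on $d$ and $\lambda$ and may change from line to line.

Put $U(x)=\sum_{i<j}J_{ij}x_ix_j+\sum_ih_ix_i$ and $G_T(x,y)=\langle x|e^{-TH}|y\rangle$. By the Perron–Frobenius theorem, $H$ has a unique normalized positive ground state $\psi$.

**Definition 2.2.** A *snapshot* at inverse temperature $\beta$ is a sample from $p_\beta(x)\propto G_\beta(x,x)$. A ground-state snapshot is a sample from $p_\infty=\psi^2=\lim_{\beta\to\infty}p_\beta$.

Let $\sigma_i(t)$, $i\in V$, be independent $\pm1$-valued paths that flip at rate one. We call them *worldlines*. The Feynman–Kac formula states that
$$G_T(x,y)=e^{nT}\,\mathbf E_x\Big[\exp\Big(\int_0^TU(\sigma(t))\,dt\Big);\ \sigma(T)=y\Big].\tag{2}$$

**Definition 2.3.** The *bridge* $\mathbf P_T^y$ is the probability measure on paths from $\sigma(0)=\mathbf 1$ to $\sigma(T)=y$ with the weights in (2).

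Likewise, $p_\beta$ is the law of $\sigma(0)$ under the weighted measure on paths with $\sigma(0)=\sigma(\beta)$.

Discretizing time turns each of these path measures into a classical ferromagnetic Ising model, which converges to it as the mesh goes to zero. We apply correlation inequalities to the discretization and pass to the limit; see [7] for the continuum model. Inequalities for $p_\infty$ follow by letting $\beta\to\infty$ with $n$ fixed. We use three classical facts, in which pinning a spin counts as an infinite field.

- **FKG** [14]. With arbitrary fields, increasing functions are nonnegatively correlated. Raising the fields raises the measure stochastically.
- **Griffiths** [14]. With nonnegative fields, magnetizations are nonnegative and increase with the couplings.
- **GHS** [15]. With nonnegative fields, all second derivatives of a magnetization with respect to the fields are nonpositive. Equivalently, two-spin covariances decrease as the fields increase.

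To *freeze* a qubit $k$ is to pin its whole worldline to $+1$. This deletes $k$ and adds $J_{ik}$ to each $h_i$, so the new Hamiltonian is again in $\mathcal H(d,\lambda)$.

## 3 Submodularity in Imaginary Time

**Definition 3.1.** For $A\subseteq V$ and $S\subseteq V\setminus A$, the *influence* of $S$ on $A$ is
$$F_A^\beta(S)=\sum_{a\in A}\mathbf E_{p_\beta}[\sigma_a\mid\sigma_S=\mathbf 1].$$

The next lemma is the observation of [10], in the form we need.

**Lemma 3.2.** *Take a ferromagnet with nonnegative fields, and assign to each element $k$ of a finite set a field vector $g_k$ with entries in $[0,\infty]$. The magnetization of any spin after adding $\sum_{k\in S}g_k$ is a monotone submodular function of $S$. In particular, $F_A^\beta$ is monotone and submodular for all $\beta\le\infty$.*

*Proof.* The gain from adding $k$ is the integral of the derivative of the magnetization in the direction $g_k$. This derivative is nonnegative by FKG, and it decreases as $S$ grows by GHS. Infinite entries follow by taking limits. For $F^\beta_A$, let $g_k$ be an infinite field on $\sigma_k(0)$. ∎

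We record three standard consequences of submodularity.

**Lemma 3.3.** *Let $f$ be monotone and submodular on the subsets of $W$.*

1. *If $f(S^*)>f(S)$, then some $k\notin S$ has $f(S\cup k)-f(S)\ge(f(S^*)-f(S))/|S^*|$.*
2. *For every $S$, $\ \sum_{k\notin S}\big(f(W)-f(W\setminus k)\big)\le f(W)-f(S)$.*
3. *If a random set $R$ contains each element with probability at least $\pi$, then $\mathbf Ef(R)-f(\emptyset)\ge\pi\,(f(W)-f(\emptyset))$.*

*Proof.* For the first part, add the elements of $S^*$ to $S$ one at a time. Each gain is at most the gain of the same element at $S$. For the second, add the elements of $W\setminus S$ one at a time. The gain of $k$ is at least its gain at $W\setminus k$. For the third, order $W$ and take expectations in
$$f(R)-f(\emptyset)\ge\sum_{k\in R}\big(f(W_{\le k})-f(W_{<k})\big).\qquad∎$$

We also need a two-copy form of GHS, which goes back to Lebowitz [18] and Messager and Miracle-Solé [19]. We include a proof by the method of Ellis and Monroe [13].

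**Lemma 3.4.** *Let $(\sigma,\sigma')$ be a pair of configurations on a finite set, with weight*
$$\exp\Big(\sum_{a<b}J_{ab}(\sigma_a\sigma_b+\sigma'_a\sigma'_b)+\sum_a\big[f_a(\sigma_a+\sigma_a')+g_a(\sigma_a-\sigma'_a)+\kappa_a\sigma_a\sigma'_a\big]\Big),$$
*where $J,f,g,\kappa\ge0$. For every site $o$, the mean $\mathbf E[\sigma_o-\sigma'_o]$ is nonincreasing in each $f_a$.*

*Proof.* Put $u=(\sigma+\sigma')/2$ and $v=(\sigma-\sigma')/2$. We must show that $\mathrm{Cov}(u_a,v_o)\le0$. Take an independent copy $(\bar u,\bar v)$ and set
$$\xi^{(1)}=u+\bar u,\qquad\xi^{(2)}=u-\bar u,\qquad\xi^{(3)}=v+\bar v,\qquad\xi^{(4)}=\bar v-v .$$
Then $-2\,\mathrm{Cov}(u_a,v_o)=\mathbf E[\xi^{(2)}_a\xi^{(4)}_o]$. Absorb the $\kappa$ terms into the single-site measures. The rest of the joint exponent is
$$\sum_{a<b}J_{ab}\sum_{m=1}^4\xi^{(m)}_a\xi^{(m)}_b+2\sum_a\big(f_a\xi^{(1)}_a+g_a\xi^{(3)}_a\big),$$
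whose coefficients are nonnegative. After expanding the exponential, it suffices to show that every single-site monomial in the four variables has nonnegative mean.

The single-site measure is invariant under negating $(u,\bar u)$, under negating $(v,\bar v)$, and under exchanging the two copies. So the mean vanishes unless all four exponents have the same parity. If they are all even, the monomial is nonnegative. If they are all odd, it is again nonnegative, because $u^2+v^2=1$ gives $\xi^{(1)}\xi^{(2)}\xi^{(3)}\xi^{(4)}=(u^2-\bar u^2)^2$. ∎

By taking limits, the lemma also covers the infinite parameters used below.

## 4 Approximate Markov Blankets without a Gap

### 4.1 Screening in Time

**Lemma 4.1.** *For all $j\in V$ and $0\le t\le1\le T$,*
$$0\le\mathbf E_T^{\mathbf 1}\sigma_j(t)-\mathbf E_T^{-\mathbf 1}\sigma_j(t)\le 4/T .$$

*Proof.* Call the difference $D_T$. It is nonnegative by FKG.

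We first remove the fields. Regard the two bridges as the two copies in Lemma 3.4, with $\kappa=0$, with $f=\infty$ at time $0$, and with $g=\infty$ at time $T$. The fields $h_i$ contribute only to $f$, so setting them to zero can only increase $D_T$. We may thus assume $h=0$.

For signs $a,b$, let $m_T^{ab}$ be the mean of $\sigma_j(t)$ when all spins equal $a$ at time $0$ and $b$ at time $T$. By symmetry, $m_T^{-+}=-m_T^{+-}$.

Take the bridge from $\mathbf 1$ to $-\mathbf 1$ on $[0,2T]$, and fold it by setting $\sigma'(s)=\sigma(2T-s)$ for $s\le T$. The pair $(\sigma,\sigma')$ has the form in Lemma 3.4, with $g=\infty$ at time $0$ and $\kappa=\infty$ at time $T$. The couplings within the middle slice are split equally between the copies. In this system,
$$\mathbf E[\sigma_j(t)-\sigma'_j(t)]=m_{2T}^{+-}-m_{2T}^{-+}=2m_{2T}^{+-}.$$
Now raise $f$ to $\infty$ at time $T$. The copies become independent bridges ending at $\mathbf 1$, and the same mean becomes $m_T^{++}-m_T^{-+}$. Lemma 3.4 gives
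$$2m_{2T}^{+-}\ge m_T^{++}+m_T^{+-}.$$
Pinning the middle slice also shows that $m_{2T}^{++}\le m_T^{++}$. Therefore
$$D_{2T}\le m_T^{++}-\tfrac12\big(m_T^{++}+m_T^{+-}\big)=\tfrac12D_T .$$
Choose $k$ with $T/2^k\in[1,2)$. Since $D_{T/2^k}\le2$, we get $D_T\le2^{1-k}\le4/T$. ∎

Next we transfer this estimate to amplitudes. Define
$$w(B)=\frac{\psi(\mathbf 1^B)}{\psi(\mathbf 1)},\qquad w_T^y(B)=\frac{G_T(\mathbf 1^B,y)}{G_T(\mathbf 1,y)},$$
and the path functional
$$\Xi_B=\sum_{b\in B}\sigma_b(1)+\sum_{j\in\Lambda_1(B)\setminus B}\int_0^1\sigma_j(t)\,dt .$$

**Lemma 4.2.** *Let $|B|\le3$. There is a path functional $\Phi_B$ with values in $[1/C,C]$, determined by the terms of $U$ that involve $B$, such that $C\,\Xi_B\pm\Phi_B$ are both increasing and*
$$w_T^y(B)=\mathbf E_T^y\Phi_B\qquad\text{for all } y \text{ and all } T\ge2 .$$
*Consequently $1/C\le w(B)\le C$ and $|w_T^y(B)-w(B)|\le C/T$.*

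*Proof.* Let $U_B$ be the sum of the terms of $U$ that involve $B$, so that $|U_B|\le3\lambda$. Let $\tau$ be free worldlines on $B$, started from all plus or all minus, and define
$$\mathcal Z_\pm(\sigma)=\mathbf E_{\pm}\Big[\exp\Big(\int_0^1U_B\big(\tau(t),\sigma_{V\setminus B}(t)\big)\,dt\Big);\ \tau(1)=\sigma_B(1)\Big].$$
Put $\Phi_B=\mathcal Z_-/\mathcal Z_+$. Integrating out the worldlines of $B$ on $[0,1)$ in (2) gives $w_T^y(B)=\mathbf E_T^y\Phi_B$.

Both $\mathcal Z_\pm$ lie between $e^{-3\lambda}((1-e^{-2})/2)^3$ and $e^{3\lambda}$. They depend only on $\sigma_B(1)$ and on the neighboring worldlines on $[0,1]$, and they are $C$-Lipschitz in the $L^1$ distance between those worldlines. Hence $\sigma\ge\sigma'$ implies
$$|\Phi_B(\sigma)-\Phi_B(\sigma')|\le C\big(\Xi_B(\sigma)-\Xi_B(\sigma')\big),$$
which is the claimed monotonicity.

By FKG, $\mathbf P_T^y$ lies stochastically between $\mathbf P_T^{-\mathbf 1}$ and $\mathbf P_T^{\mathbf 1}$. So Lemma 4.1 gives
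$$|w_T^{\mathbf 1}(B)-w_T^y(B)|\le C\big(\mathbf E_T^{\mathbf 1}\Xi_B-\mathbf E_T^{-\mathbf 1}\Xi_B\big)\le C/T .$$
Finally, $\psi$ is an eigenvector of $G_T$. Thus $w(B)$ is the average of $w_T^y(B)$ over $y$, with weights proportional to $G_T(\mathbf 1,y)\psi(y)$. ∎

For $|A|\le3$, let $q_A^\beta$ be the law of $\sigma_A$ under $p_\beta$ given $\sigma_{V\setminus A}=\mathbf 1$. Write $q_A=q_A^\infty$.

**Corollary 4.3.** *Let $2\le T\le\beta\le\infty$ with $T$ finite. Every mass of $q_A^\beta$ is at least $c$. In total variation, $q_A^\beta$ is within $C/\beta$ of $q_A$, and within $C/T$ of the law with masses proportional to $w_T^{\mathbf 1}(B)^2$, $B\subseteq A$.*

*Proof.* We have $q_A(\mathbf 1^B)\propto w(B)^2$. For finite $\beta$, the symmetry of $G_\beta$ gives
$$\frac{p_\beta(\mathbf 1^B)}{p_\beta(\mathbf 1)}=w_\beta^{\mathbf 1^B}(B)\,w_\beta^{\mathbf 1}(B).$$
Now apply Lemma 4.2. ∎

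### 4.2 Screening in Space

Fix $A$ with $|A|\le3$ and write $\Lambda_r=\Lambda_r(A)$. Let $H_r^0$ consist of the terms of $H$ supported in $\Lambda_r$. Let $H_r^+$ be obtained from $H$ by freezing all qubits outside $\Lambda_r$. The following comparison is modeled on the use of GHS by Dembo and Montanari [12], with the pinned ends of the bridge in place of their positive field.

**Lemma 4.4.** *Let $T\ge2$, $r\ge1$ and $\pi=e^{-2(1+\lambda)T}$. For every $B\subseteq A$, the values of $w_T^{\mathbf 1}(B)$ for $H_r^0$ and $H_r^+$ differ by at most $C(1-\pi)^{r-1}$.*

*Proof.* Fix $j\in\Lambda_1$ and $t\le1$. Let $m_r^0$ and $m_r^+$ be the means of $\sigma_j(t)$ under the bridges $\mathbf P_T^{\mathbf 1}$ of the two Hamiltonians.

Put $W=\Lambda_{r+1}\setminus\Lambda_r$. For $R\subseteq W$, let $f(R)$ be the same mean for $H_r^0$ with the extra field $\sum_{k\in R}J_{ik}$ at each $i$. Then $f(\emptyset)=m_r^0$ and $f(W)=m_r^+$. By Lemma 3.2, $f$ is monotone and submodular.

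Consider the bridge of $H_{r+1}^0$. Realize each free worldline in $W$ by drawing a fresh uniform sign at the marks of a Poisson process of rate two. Let $R$ be the set of $k\in W$ with no marks in $[0,T]$.

Given all other worldlines, the law of worldline $k$ and its marks is the free law reweighted by the indicator of $\sigma_k(T)=1$ and by a factor in $[e^{-\lambda T},e^{\lambda T}]$. Having no marks has free probability $e^{-2T}$ and ensures $\sigma_k(T)=1$. So $\mathbf P(k\in R)\ge\pi$.

Given all the marks, the system is a ferromagnet with nonnegative fields, in which each interval between marks is a single spin and the qubits of $R$ are frozen. By the Griffiths inequality, deleting the couplings of $W\setminus R$ can only lower the mean of $\sigma_j(t)$. The conditional mean is therefore at least $f(R)$. Lemma 3.3(3) gives
$$m_{r+1}^0\ge\mathbf Ef(R)\ge m_r^0+\pi(m_r^+-m_r^0).$$
Also $m_{r+1}^+\le m_r^+$ by FKG. It follows that $m_r^+-m_r^0\le2(1-\pi)^{r-1}$.

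The bridge of $H_r^+$ dominates that of $H_r^0$, and the two Hamiltonians have the same $\Phi_B$. By Lemma 4.2, the difference between their means of $\Phi_B$ is at most $C$ times the difference between their means of $\Xi_B$. This is at most $C(1-\pi)^{r-1}$. ∎

**Theorem 4.5.** *There is $C_0=C_0(d,\lambda)\ge2$ with the following property. For $\theta\in(0,1)$, put $r(\theta)=\lceil e^{C_0/\theta}\rceil$. If $|A|\le3$ and $C_0/\theta\le\beta\le\infty$, then*
$$F_A^\beta(V\setminus A)-F_A^\beta\big(\Lambda_{r(\theta)}(A)\setminus A\big)\le\theta .$$

*Proof.* By FKG, $F_A^\beta(V\setminus A)$ is at most the mean of $\sum_{a\in A}\sigma_a$ under the law $q_A^\beta$ of $H_r^+$. By Griffiths, $F_A^\beta(\Lambda_r\setminus A)$ is at least the corresponding mean for $H_r^0$.

Apply Corollary 4.3 to both Hamiltonians, and then Lemma 4.4. For $2\le T\le\beta$, the two means differ by at most
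$$C/T+C\exp\big(-(r-1)e^{-2(1+\lambda)T}\big).$$
Take $T=\max(2,2C/\theta)$ and $r=r(\theta)$. If $C_0$ is large enough, then $T\le\beta$ and each term is at most $\theta/2$. ∎

We write $K(\theta)=3(d+1)^{r(\theta)}$, which bounds the size of this approximate blanket.

## 5 Recovering the Hamiltonian from Amplitudes

The following example shows that applying a classical structure learner to snapshots gives the wrong graph. It also shows why the relative strengths of the transverse fields must be known.

**Example 5.1.** On three qubits, let $\psi(x)\propto\exp\big(a(x_1x_2+x_2x_3)+bx_1x_3\big)$, where $a>0$ and
$$\sinh2b=\frac{\sinh^2 2a}{2\cosh 2a}.$$
Expanding the eigenvalue equation shows that $\psi$ is the ground state for transverse fields $(1,g,1)$, zero longitudinal fields, and
$$J_{12}=J_{23}=(e^{-2b}+g\cosh2a)\sinh2a,\qquad J_{13}=(1-g)\sinh^22a .$$
For $g=1$ the interaction graph is a path. Yet the snapshots follow a classical Ising model on a triangle, and $b/a\to1$ as $a\to\infty$. For $g=1/2$ the same state comes from a ferromagnet whose interaction graph is a triangle.

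For $1\le|A|\le2$ and $k\in V$, define
$$\Delta_k^A=\sum_{B\subseteq A}(-1)^{|B|}\,\frac{w(B\,\triangle\,\{k\})}{w(B)} .\tag{3}$$

**Lemma 5.2.** *For all $i\ne j$,*
$$4J_{ij}=-\sum_{k\in V}\Delta_k^{\{i,j\}},\qquad 2\Big(h_i+\sum_\ell J_{i\ell}\Big)=-\sum_{k\in V}\Delta_k^{\{i\}} .$$

*Proof.* At the configuration $\mathbf 1^B$, the equation $H\psi=E_0\psi$ reads
$$U(\mathbf 1^B)+\sum_k\frac{w(B\,\triangle\,\{k\})}{w(B)}=-E_0 .$$
Sum over $B\subseteq A$ with signs $(-1)^{|B|}$. ∎

We cannot estimate all $n$ terms to accuracy $1/n$, so we control them by influences. For $k\notin A$, let
$$\gamma_k^A=F_A^\infty(V\setminus A)-F_A^\infty\big(V\setminus(A\cup k)\big)$$
be the gain from pinning $k$ last. With moments taken under $q_{A\cup k}$,
$$\gamma_k^A=\sum_{a\in A}\frac{\mathrm{Cov}(\sigma_a,\sigma_k)}{1+\mathbf E\sigma_k}\ \ge\ \frac12\sum_{a\in A}\mathrm{Cov}(\sigma_a,\sigma_k).\tag{4}$$

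**Lemma 5.3.** *Let $1\le|A|\le2$.*

1. *For $k\notin A$, we have $|\Delta_k^A|\le C\gamma_k^A$.*
2. *For $\theta\in(0,1)$, we have $\sum_{k\notin\Lambda_{r(\theta)}(A)}|\Delta_k^A|\le C\theta$.*
3. *For $i\ne j$, we have $J_{ij}\le C\,\mathrm{Cov}_{q_{\{i,j\}}}(\sigma_i,\sigma_j)\le 2C\gamma_j^{\{i\}}$.*

*Proof.* (1) Fix $i\in A$. For $B\subseteq A\setminus i$, put
$$D_B=w(B)\,w(B\cup\{i,k\})-w(B\cup i)\,w(B\cup k).$$
Pairing the terms $B$ and $B\cup i$ in (3) gives $|\Delta_k^A|\le C\sum_B|D_B|$.

Under $q_{A\cup k}$, condition $\sigma_{A\setminus i}$ to be $-1$ exactly on $B$. The covariance of two signs is four times the determinant of their table of probabilities. Here the entries are proportional to $w^2$, and $1/C\le w\le C$. So the conditional covariance of $\sigma_i$ and $\sigma_k$ equals $D_B$ times a factor in $[c,C]$. By FKG it is nonnegative.

The conditional means of $\sigma_i$ and $\sigma_k$ are both increasing in the conditioned spin, if there is one. The law of total covariance therefore gives
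$$\mathrm{Cov}(\sigma_i,\sigma_k)\ge\mathbf E\,\mathrm{Cov}(\sigma_i,\sigma_k\mid\sigma_{A\setminus i})\ge c\sum_BD_B .$$
Now use (4), in which every covariance is nonnegative.

(2) Lemma 3.3(2) and Theorem 4.5 with $\beta=\infty$ show that the sum of $\gamma_k^A$ over $k\notin\Lambda_{r(\theta)}(A)$ is at most $\theta$. Apply part (1).

(3) By GHS, freezing all qubits other than $i$ and $j$ can only lower the covariance. So it suffices to prove the first inequality for $n=2$. With $\varphi(z)=z-1/z$, Lemma 5.2 then reads
$$4J_{ij}=\varphi\Big(\frac{w(ij)}{w(j)}\Big)-\varphi(w(i))+\varphi\Big(\frac{w(ij)}{w(i)}\Big)-\varphi(w(j)).$$
The right side is at most $C|w(ij)-w(i)w(j)|$. As in part (1), this is at most $C\,\mathrm{Cov}(\sigma_i,\sigma_j)$. The second inequality is (4). ∎

## 6 A Greedy Algorithm for Learning from Snapshots

Fix $\varepsilon\in(0,1)$. For a sufficiently small $c_0=c_0(d,\lambda)$, set
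$$\varepsilon'=\frac{\varepsilon}{d+1},\qquad\theta=c_0\varepsilon',\qquad\delta=\Big(\frac{\theta}{K(\theta)}\Big)^2,\qquad\beta_0=\frac{C_0}{\delta},$$
$$K=K(\delta),\qquad L=\lceil K\log(3/\delta)\rceil,\qquad\eta=\frac{\delta\,2^{-L}}{24K}.$$
None of these depends on $n$. Let $\widehat F_A$ be the empirical version of $F_A^\beta$.

---

**Algorithm 1:** Pin$(A)$, for $|A|\le3$

1. Start with $S=\emptyset$. Repeat $L$ times, or until $S=V\setminus A$: add to $S$ the vertex $k\notin A\cup S$ that maximizes $\widehat F_A(S\cup k)$. Call the result $S_A$.
2. Let $\widehat q_A$ be the empirical law of $\sigma_A$ among the snapshots with $\sigma_{S_A}=\mathbf 1$.
3. Return $S_A$ and the numbers $\widehat w_A(B)=\sqrt{\widehat q_A(\mathbf 1^B)/\widehat q_A(\mathbf 1)}$ for $B\subseteq A$.

---

**Algorithm 2:** LearnHamiltonian

1. Run Pin$(\{i\})$ for every $i$. Call a pair $\{i,j\}$ a *candidate* if $j\in S_{\{i\}}$ or $i\in S_{\{j\}}$.
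2. For every singleton or candidate pair $A$:
   - Run Pin$(A)$.
   - For each $k\in A\cup S_A$, run Pin$(A\cup k)$ and compute $\widehat\Delta_k^A$ by substituting $\widehat w_{A\cup k}$ in (3).
   - Let $\Sigma_A$ be the sum of those $\widehat\Delta_k^A$ whose absolute value exceeds $\sqrt\delta$.
3. Set $\widehat J_{ij}=-\Sigma_{\{i,j\}}/4$ if $\{i,j\}$ is a candidate and this number exceeds $\varepsilon'/2$. Otherwise set $\widehat J_{ij}=0$.
4. Set $\widehat h_i=-\Sigma_{\{i\}}/2-\sum_j\widehat J_{ij}$.

---

Call a data set *accurate* if, for all $S$ with $|S|\le L+3$ and all $x_S$, the empirical frequency of $\{\sigma_S=x_S\}$ is within $\eta$ of its probability under $p_\beta$. The next proof is the usual analysis of the greedy algorithm [20] with noisy evaluations, as in [10].

**Lemma 6.1.** *Suppose that $\beta\ge\beta_0$ and the data are accurate.*

1. *For $|A|\le3$ and $B\subseteq A$, we have $|\widehat w_A(B)-w(B)|\le C\delta$.*
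2. *For $|A|\le2$ and $k\notin A\cup S_A$, we have $\gamma_k^A\le C\delta$.*

*Proof.* By FKG and Griffiths, $p_\beta(\sigma_S=\mathbf 1)\ge2^{-|S|}$. So for $|S|\le L$, the empirical conditional probabilities used by Pin have error at most $2^{L+1}\eta$. In particular,
$$|\widehat F_A(S)-F_A^\beta(S)|\le12\cdot2^L\eta=\frac{\delta}{2K}.$$

Let $S^*=\Lambda_{r(\delta)}(A)\setminus A$, which has at most $K$ elements. Let $e_t$ be the positive part of $F_A^\beta(S^*)-F_A^\beta(S)$ after $t$ greedy steps. Then $e_0\le3$, and Lemma 3.3(1) gives
$$e_{t+1}\le(1-1/K)\,e_t+\delta/K .$$
Hence $e_L\le2\delta$. With Theorem 4.5, this yields
$$F_A^\beta(V\setminus A)-F_A^\beta(S_A)\le3\delta .\tag{5}$$
The bound is trivial if the algorithm exhausts $V\setminus A$.

The law of $\sigma_A$ given $\sigma_{S_A}=\mathbf 1$ is dominated by $q_A^\beta$. Under a monotone coupling, the expected number of disagreements is half the left side of (5). By Corollary 4.3, $\widehat q_A$ is therefore within $C\delta$ of $q_A$. The masses of $q_A$ are at least $c$, so part (1) follows when $c_0$ is small.

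If $k\notin A\cup S_A$, then $S_A\subseteq V\setminus(A\cup k)$. Monotonicity and (5) give
$$F_A^\beta(V\setminus A)-F_A^\beta\big(V\setminus(A\cup k)\big)\le3\delta .$$
The left side is given by the formula in (4), with $q_{A\cup k}^\beta$ in place of $q_{A\cup k}$. By Corollary 4.3 it differs from $\gamma_k^A$ by at most $C/\beta\le C\delta$. ∎

**Theorem 6.2.** *Let $H\in\mathcal H(d,\lambda)$, let $\varepsilon,\rho\in(0,1)$, and let $\beta_0\le\beta\le\infty$. The value of $\beta$ need not be known. Given*
$$M\ge2\eta^{-2}\big((L+3)\log(2n+1)+\log(2/\rho)\big)$$
*independent snapshots, with probability at least $1-\rho$ Algorithm 2 returns estimates with*
$$\max_{i,j}|\widehat J_{ij}-J_{ij}|\le\varepsilon,\qquad\max_i|\widehat h_i-h_i|\le\varepsilon .$$
*On the same event, the support of $\widehat J$ contains no non-edge and contains every edge with $J_{ij}>\varepsilon$. The running time is $O(L^3n^2M)$. The conclusion persists if each measured bit is flipped independently with probability at most $\eta/(2L+6)$.*

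*Proof.* The definition of accuracy involves at most $(2n+1)^{L+3}$ events. By Hoeffding's inequality, with probability at least $1-\rho$ all their frequencies are within $\eta/2$ of their means. Readout errors move each mean by at most $\eta/2$. So we may assume that the data are accurate.

Fix a set $A$ from Step 2. Let $\mathrm{err}_k$ be the absolute difference between $\Delta_k^A$ and the contribution of $k$ to $\Sigma_A$. By Lemma 6.1(1), each computed term has error at most $C\delta$. For small $c_0$ we have $C\delta\le\sqrt\delta/2$. There are three cases.

- If $\widehat\Delta_k^A$ is computed and kept, then $\mathrm{err}_k\le\sqrt\delta/2\le|\Delta_k^A|$.
- If it is computed and discarded, then $\mathrm{err}_k=|\Delta_k^A|\le2\sqrt\delta$.
- If $k\notin A\cup S_A$, then $\mathrm{err}_k=|\Delta_k^A|\le C\delta$, by Lemmas 5.3(1) and 6.1(2).

In every case, $\mathrm{err}_k\le\min(2\sqrt\delta,|\Delta_k^A|)$. Use the first bound inside $\Lambda_{r(\theta)}(A)$ and the second outside it. By Lemma 5.3(2),
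$$\Big|\Sigma_A-\sum_{k\in V}\Delta_k^A\Big|\le2\sqrt\delta\,K(\theta)+C\theta=(2+C)\theta\le\varepsilon' .$$

For a candidate pair, Lemma 5.2 now shows that $-\Sigma_{\{i,j\}}/4$ is within $\varepsilon'/4$ of $J_{ij}$. After thresholding, $\widehat J_{ij}$ is zero on non-edges and has error at most $\varepsilon'$ on edges. For any other pair, Lemmas 5.3(3) and 6.1(2) give $J_{ij}\le C\delta\le\varepsilon'$.

Each vertex has at most $d$ neighbors, so the second identity of Lemma 5.2 gives $|\widehat h_i-h_i|\le\varepsilon'/2+d\varepsilon'\le\varepsilon$.

Finally, the algorithm makes $O(L^2n)$ calls to Pin, and each takes time $O(LnM)$. ∎

### 6.1 Unfrustrated Couplings

At zero longitudinal field the result extends to unfrustrated signs, such as an antiferromagnet on an unknown bipartite graph.

**Corollary 6.3.** *Suppose that $h=0$ and $J_{ij}=s_is_j|J_{ij}|$ for unknown signs $s_i$. Suppose also that the couplings $|J_{ij}|$ define a Hamiltonian in $\mathcal H(d,\lambda)$ and are at least $\alpha>0$ on edges. If $\beta$ exceeds a constant depending on $d,\lambda,\alpha,\varepsilon$, then with probability $1-\rho$ the graph can be recovered, and $J$ estimated entrywise within $\varepsilon$, from $O(\log(n/\rho))$ snapshots in time $O(n^2\log(n/\rho))$.*

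*Proof.* The variables $s_i\sigma_i$ are snapshots of the ferromagnet with couplings $|J_{ij}|$. So $s_is_j\mathbf E[\sigma_i\sigma_j]$ is nonnegative, and it vanishes between different components. On edges it is at least $c\alpha$ for large $\beta$, by GHS, Lemma 5.3(3) and Corollary 4.3.

Estimate all pair correlations within $c\alpha/4$, and keep those whose absolute value exceeds $c\alpha/2$. Their signs determine $s$ up to one sign per component, and these remaining signs do not affect the distribution. Correct the snapshots by these signs, and apply Theorem 6.2 with accuracy $\min(\varepsilon,\alpha/2)$. ∎

### 6.2 Optimality of the Sample Complexity

**Proposition 6.4.** *Let $d\ge1$. Any procedure that recovers the graph with probability at least $1/2$, for every $H\in\mathcal H(d,\lambda)$ whose nonzero couplings equal $\lambda$, needs $\Omega(\log n)$ copies of the state. This holds for arbitrary joint measurements.*

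*Proof.* Choose a uniformly random perfect matching on $2\lfloor n/2\rfloor$ vertices. Its entropy is $\Omega(n\log n)$. By Holevo's bound, $M$ copies reveal at most $nM$ bits about it. Fano's inequality gives $M=\Omega(\log n)$. ∎

## References

1. M. Amin, E. Andriyash, J. Rolfe, B. Kulchytskyy and R. Melko. Quantum Boltzmann machine. *Phys. Rev. X* 8, 2018.
2. A. Anshu and S. Arunachalam. A survey on the complexity of learning quantum states. arXiv:2305.20069.
3. A. Anshu, S. Arunachalam, T. Kuwahara and M. Soleimanifar. Sample-efficient learning of quantum many-body systems. arXiv:2004.07266.
4. E. Bairey, I. Arad and N. Lindner. Learning a local Hamiltonian from local measurements. *Phys. Rev. Lett.* 122, 2019.
5. A. Bakshi, A. Liu, A. Moitra and E. Tang. Learning quantum Hamiltonians at any temperature in polynomial time. *STOC*, 2024.
6. H. van Beijeren. Interface sharpness in the Ising system. *Comm. Math. Phys.* 40, 1975. (The folding used in Lemma 4.1 goes back to this paper and to [19].)
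7. J. Björnberg and G. Grimmett. The phase transition of the quantum Ising model is sharp. *J. Stat. Phys.* 136, 2009.
8. S. Bravyi. Monte Carlo simulation of stoquastic Hamiltonians. *Quantum Inf. Comput.* 15, 2015.
9. G. Bresler. Efficiently learning Ising models on arbitrary graphs. *STOC*, 2015.
10. G. Bresler, F. Koehler and A. Moitra. Learning Restricted Boltzmann Machines via influence maximization. arXiv preprint, May 2018.
11. C.-F. Chen, A. Anshu and Q. Nguyen. Learning quantum Gibbs states locally and efficiently. arXiv preprint, 2025.
12. A. Dembo and A. Montanari. Ising models on locally tree-like graphs. *Ann. Appl. Probab.* 20, 2010.
13. R. Ellis and J. Monroe. A simple proof of the GHS and further inequalities. *Comm. Math. Phys.* 41, 1975.
14. S. Friedli and Y. Velenik. *Statistical Mechanics of Lattice Systems*, Chapter 3. Cambridge University Press, 2017.
15. R. Griffiths, C. Hurst and S. Sherman. Concavity of magnetization of an Ising ferromagnet in a positive external field. *J. Math. Phys.* 11, 1970.
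16. J. Haah, R. Kothari and E. Tang. Optimal learning of quantum Hamiltonians from high-temperature Gibbs states. arXiv:2108.04842.
17. A. Klivans and R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.
18. J. Lebowitz. GHS and other inequalities. *Comm. Math. Phys.* 35, 1974.
19. A. Messager and S. Miracle-Solé. Correlation functions and boundary conditions in the Ising ferromagnet. *J. Stat. Phys.* 17, 1977.
20. G. Nemhauser, L. Wolsey and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Programming* 14, 1978.
21. X.-L. Qi and D. Ranard. Determining a local Hamiltonian from a single eigenstate. *Quantum* 3, 2019.
22. O. Simard et al. Learning interactions between Rydberg atoms. arXiv preprint, 2024.
23. G. Torlai and R. Melko. Machine learning quantum states in the NISQ era. arXiv:1905.04312.
24. M. Vuffray, S. Misra, A. Lokhov and M. Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. *NeurIPS*, 2016.
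25. L. Zhao, N. Guo, M.-X. Luo and P. Rebentrost. Provable learning of quantum states with graphical models. arXiv preprint, 2023.
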